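\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algpseudocode}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\rt}{\widetilde{r}}
\newcommand{\T}{^{\top}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\begin{document}
\title{A Derivative-Free Gauss-Newton Method\\ with Dimension-Free Noise Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $m$ nonlinear equations in $n$ unknowns whose residuals can be evaluated only up to an arbitrary error of norm $\delta$. If the Jacobian is $L$-Lipschitz with singular values at least $\sigma$, the natural noise level is $\nu=L\delta/\sigma^2$, and the usual error bounds for interpolation require $\nu=\bigO(1/n)$. We show that square systems need no such dependence on dimension. For every $\nu<1/2$, a deterministic Gauss-Newton method using $\bigO(n)$ evaluations per iteration converges globally to a residual of size $\bigO(\delta)$. Its steps solve the true Newton equations to a relative residual arbitrarily close to $\sqrt{2\nu}$, which no number of evaluations can improve. For small fixed $\nu$, exponentially many evaluations are needed if one equation is added, if only the residual norm is observed, or if the Jacobian is to be estimated. Square systems also need exponentially many evaluations once $\nu$ exceeds a constant.
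\end{abstract}

\section{Introduction}
Noise is one of the main reasons for using derivative-free optimization (DFO), and existing theory suggests that it becomes more harmful as problems grow. If values are accurate to $\delta$ and derivatives are $L$-Lipschitz, one directional derivative can be estimated to within $\sqrt{2L\delta}$. Assembling $n$ such estimates into a model multiplies this error by up to $\sqrt n$, and convergence guarantees inherit that factor.

For least-squares problems, each evaluation returns a whole vector of residuals. The DFO-GN method of Cartis and Roberts \cite{CR} interpolates this vector linearly and takes Gauss-Newton steps. In their tests it copes with noise much better than a solver which sees only the objective, but their analysis is for exact evaluations, and they leave the treatment of noise to future work. Here we ask how much noise the residual vector allows any method to tolerate.

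{\bf Summary of contributions.} Let $\sigma$ be a lower bound on the singular values of the $m\times n$ Jacobian, and set $\nu=L\delta/\sigma^2$. Our main result is that \emph{for square systems the admissible noise does not depend on the dimension}. Whenever $\nu<1/2$, we compute a Gauss-Newton step of essentially optimal accuracy from $\bigO(n)$ evaluations (Theorems \ref{thm_step} and \ref{thm_sharp}), and obtain a globally convergent method (Theorem \ref{thm_global}). The condition $\nu<1/2$ is exactly what is needed to determine the sign of a derivative of size $\sigma$ in one variable. Square systems are a principal use of these solvers: they account for 42 of the 60 medium-sized test problems in \cite{CR}.

We then show that this behaviour is special to (nearly) square systems. Define
\begin{equation}\label{eq_d}
d:=\begin{cases}n-m+1,& m\le n,\\ n,& m>n.\end{cases}
\end{equation}
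Table \ref{tab} gives the number of evaluations needed to reach a residual $\bigO(\delta)$. Deleting one equation from a square system changes the admissible noise by at most a constant factor. Adding one divides it by almost $n$ for deterministic methods.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Shape & Polynomially many suffice for & Lower bound\\
\midrule
$m=n$ & $\nu<1/2$ & $e^{\Omega(n)}$ for $\nu\ge C$\\
$m\ne n$ & $\nu\le 1/(800d)$ & $e^{\Omega(d\nu)}$ deterministic, $e^{\Omega(d\nu^2)}$ randomized, for $\nu\le c$\\
\bottomrule
\end{tabular}
\caption{Evaluation counts. The constants $c$ and $C$ do not depend on $m$ or $n$.}\label{tab}
\end{table}

{\bf Relevant existing literature.} Derivative-free least-squares solvers are developed in \cite{ZCS,CR,DFOLS}, the last of which adds practical features for noisy problems. Under bounded noise, Berahas et al.~\cite{BCCS} give gradient errors of order $\sqrt{nL\delta}$ for forward differences and interpolation. Chaudhry, Scheinberg and Sun \cite{CSS} reach an accuracy with the same dependence on $n$ and $\delta$ for model-based trust-region methods. For scalar objectives, randomized smoothing can help, but lower bounds show that a dependence on $n$ remains \cite{SV,RL,JLGJ}. Those bounds hide a random direction beneath the noise, as ours do. With exact Jacobians, the global complexity of Gauss-Newton methods for nondegenerate systems is studied in \cite{Nes,YG}. Dennis and Walker \cite{DW} analyse quasi-Newton methods with inaccurate values locally, starting from a good Jacobian estimate. The limitations of exact matrix-vector products without the transpose are studied in \cite{HHT}. We know of no earlier dimension-free noise tolerance for general nonlinear equations at polynomial cost.

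{\bf Further details of contributions.} Convergence theory for model-based DFO usually rests on fully linear models \cite{CSV}, whose derivatives are accurate in every direction. At our noise levels, sufficiently accurate models of this kind cannot be built at polynomial cost (Theorem \ref{thm_other}). We therefore keep a convex set of models consistent with the data, and look for a step which is good for all of them. If there is none, some model in the set promises little decrease. Because a square matrix and its transpose have the same singular values, this model reveals a direction along which \emph{any} outcome of an evaluation will refute it. A determinant argument shows that $\bigO(n)$ refutations suffice.

Several ingredients are classical. The min-max step is in the spirit of robust least squares \cite{EL}, and the determinant argument is modelled on the method of inscribed ellipsoids \cite{TKE}. The outer iteration is a damped inexact Newton method \cite{DES}. The lower bound for large $\nu$ uses a smooth form of the fixed-point construction of Hirsch, Papadimitriou and Vavasis \cite{HPV}, which was adapted to the Euclidean norm by Rubinstein \cite{Rub}.

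{\bf Structure of paper.} Section \ref{sec_algo} describes the method. Section \ref{sec_conv} proves its complexity bound and the optimality of its steps. Section \ref{sec_simple} gives a cheaper variant and treats non-square problems. The lower bounds are in Section \ref{sec_lower}, and open questions in Section \ref{sec_conc}.

\section{Relaxed Gauss-Newton Algorithm}\label{sec_algo}
We wish to make $\|r(x)\|$ small, where $r:\R^n\to\R^m$ has Jacobian $J(x)$. Norms are Euclidean for vectors and spectral for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_{\min}$ is the $\min(m,n)$-th singular value. Until Section \ref{sec_simple} we take $m=n$.

\subsection{Noisy Residuals and Probes}
\begin{assumption}\label{ass}
The function $r$ is $C^1$, and $\|J(x)-J(y)\|\le L\|x-y\|$ for all $x,y$. An evaluation at $x$ returns a vector $\rt(x)$ with $\|\rt(x)-r(x)\|\le\delta$. The constants $L,\delta>0$ are known.
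\end{assumption}

Nothing else is assumed about $\rt$, and we need no upper bound on $\|J\|$. Given $\sigma>0$, we write
\[ \nu:=L\delta/\sigma^2,\qquad h:=\sqrt{2\delta/L},\qquad \beta:=\sqrt{2L\delta}=\sigma\sqrt{2\nu}. \]
A \emph{probe} at $x$ along a unit vector $u$ is the central difference
\[ q(u):=\frac{\rt(x+hu)-\rt(x-hu)}{2h}. \]
It costs two evaluations. The Taylor bound $\|r(x+s)-r(x)-J(x)s\|\le L\|s\|^2/2$ gives
\begin{equation}\label{eq_probe}
\|q(u)-J(x)u\|\le \frac{\delta}{h}+\frac{Lh}{2}=\beta.
\end{equation}

\subsection{Relaxed Models}
Fix $x$, put $J=J(x)$, and let $b\neq0$ be a given vector, which in the algorithm is $\rt(x)$. We look for a step $s$ with $\|b+Js\|\le\theta\|b\|$, for a prescribed $\theta\in(0,1)$.

The Gauss-Newton model $\|b+Js\|^2$ is an affine function of the pair $(J,J\T J)$. The condition $\sigma_{\min}(J)\ge\sigma$ is not convex in $J$, but it is convex in this pair. This suggests treating the two entries as separate unknowns.

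\begin{definition}[Relaxed model]
A \emph{relaxed model} is a pair $(B,H)$ of $n\times n$ matrices, with $H$ symmetric, $H\succeq B\T B$ and $H\succeq\sigma^2I$. Its value at a step $s$ is
\[ M_{B,H}(s):=\|b\|^2+2b\T Bs+s\T Hs. \]
It is \emph{consistent} with a probe $(u,q)$ if
\begin{equation}\label{eq_cons}
u\T Hu-2q\T Bu+\|q\|^2\le\beta^2,
\end{equation}
and it is \emph{pessimistic} if $M_{B,H}(s)\ge\theta^2\|b\|^2$ for every $s\in\R^n$.
\end{definition}

With $V:=H-B\T B\succeq0$, condition \eqref{eq_cons} reads
\begin{equation}\label{eq_cons2}
\|Bu-q\|^2+u\T Vu\le\beta^2.
\end{equation}
One may think of $B$ and $V$ as the mean and variance of a distribution of candidate Jacobians.

For a set $Y$ of probes, let $\K(Y)$ be the set of relaxed models consistent with all of them, and let $\K_{\rm p}(Y)$ be its subset of pessimistic models. Both sets are closed and convex. Indeed, $H\succeq B\T B$ is a linear matrix inequality by Schur complements, while \eqref{eq_cons} and $M_{B,H}(s)$ are affine in $(B,H)$. Our sets $Y$ always contain probes along the coordinate vectors $e_1,\dots,e_n$. Then \eqref{eq_cons2} bounds the columns of $B$ and gives
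\begin{equation}\label{eq_diag}
V_{ii}\le\beta^2,\qquad i=1,\dots,n,
\end{equation}
so both sets are compact. If $\sigma_{\min}(J)\ge\sigma$, then $(J,J\T J)\in\K(Y)$ by \eqref{eq_probe}.

\subsection{Geometry Improvement}
In DFO-GN, geometry steps make the interpolation set well poised. Here their only purpose is to eliminate the pessimistic models. We select the pessimistic model which maximizes the determinant of
\begin{equation}\label{eq_Z}
Z(B,H):=\begin{bmatrix}I&B\\ B\T&H+\beta^2I\end{bmatrix}\succ0,\qquad \det Z(B,H)=\det(V+\beta^2I),
\end{equation}
and probe along its direction of largest variance.

\subsection{Full Algorithm Specification}
Algorithm \ref{alg_step} computes one step, and Algorithm \ref{alg_outer} is the outer iteration.

\begin{algorithm}[ht]
\caption{Gauss-Newton step from noisy residuals.}\label{alg_step}
\begin{algorithmic}[1]
\Require Point $x$, vector $b\ne0$, parameters $\sigma>0$ and $\theta\in(\sqrt{2\nu},1)$.
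\State Let $Y$ consist of the probes along $e_1,\dots,e_n$.
\While{$\K_{\rm p}(Y)\neq\emptyset$}
\State Find $(B,H)\in\K_{\rm p}(Y)$ maximizing $\log\det Z(B,H)$.
\State Let $u$ be a unit eigenvector for the largest eigenvalue of $H-B\T B$.
\State Add the probe $(u,q(u))$ to $Y$.
\EndWhile
\State If $\K(Y)=\emptyset$, stop and report that $\sigma_{\min}(J(x))<\sigma$.
\State \textbf{return} a minimizer $s$ of $\max_{(B,H)\in\K(Y)}M_{B,H}(s)$ subject to $\|s\|\le\|b\|/\sigma$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Outer iteration.}\label{alg_outer}
\begin{algorithmic}[1]
\Require Starting point $x_0$, parameters $\sigma>0$ and $\theta\in(0,1)$. Set $\gamma=1-\theta$.
\For{$k=0,1,2,\dots$}
\State Evaluate $b_k=\rt(x_k)$. If $\|b_k\|\le4\delta/\gamma$, \textbf{return} $x_k$.
\State Compute $s_k$ by Algorithm \ref{alg_step}, with $x=x_k$ and $b=b_k$.
\State Set $x_{k+1}=x_k+t_ks_k$, where $t_k=\min\{1,\ \gamma\sigma^2/(8L\|b_k\|)\}$.
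\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
All subproblems in Algorithm \ref{alg_step} are convex and of size polynomial in $n$ and $|Y|$. We assume that they are solved exactly, and count only evaluations of $\rt$. Section \ref{sec_simple} gives a variant for smaller $\nu$ which needs only elementary linear algebra.
\end{remark}

\section{Convergence and complexity results}\label{sec_conv}
We analyse a single step first, then the outer iteration. We finish by showing that the accuracy of the step cannot be improved.

\subsection{Accuracy and Cost of a Step}
The first lemma is where the equality $m=n$ is used.

\begin{lemma}\label{lem_var}
If $(B,H)$ is a pessimistic relaxed model, then the largest eigenvalue of $V=H-B\T B$ is at least $\theta^2\sigma^2$.
\end{lemma}
\begin{proof}
Let $W=BH^{-1/2}$. The minimum of $M_{B,H}$ is $\|b\|^2-\|W\T b\|^2$, so pessimism gives $\|W\T b\|^2\le(1-\theta^2)\|b\|^2$. Thus $WW\T$ has an eigenvalue at most $1-\theta^2$. Since $W$ is square, so does $W\T W$. Applying $H^{-1/2}$ to the corresponding eigenvector and normalizing, we obtain a unit vector $u$ with $\|Bu\|^2\le(1-\theta^2)\,u\T Hu$. Hence $u\T Vu\ge\theta^2u\T Hu\ge\theta^2\sigma^2$.
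\end{proof}

As $\theta\sigma>\beta$, the model selected in Algorithm \ref{alg_step} violates \eqref{eq_cons2} whatever the new probe returns. We next quantify the resulting progress.

\begin{lemma}\label{lem_det}
The loop in Algorithm \ref{alg_step} is executed at most $1+2n\log 2\,/(1-\sqrt{2\nu}/\theta)^2$ times.
\end{lemma}
\begin{proof}
Let $Z$ and $Z'$ be the matrices \eqref{eq_Z} selected in two consecutive passes. Let $(u,q)$ be the probe added in the first of these, and put $z=(-q,u)\in\R^{2n}$. For any relaxed model,
\[ z\T Z(B,H)z=\|Bu-q\|^2+u\T Vu+\beta^2. \]
Lemma \ref{lem_var} gives $z\T Zz\ge\theta^2\sigma^2+\beta^2$, and consistency gives $z\T Z'z\le2\beta^2$. Therefore the eigenvalues $0<\lambda_1\le\dots\le\lambda_{2n}$ of $Z^{-1/2}Z'Z^{-1/2}$ satisfy
\[ 1-\lambda_1\ge\frac{\theta^2\sigma^2-\beta^2}{\theta^2\sigma^2+\beta^2}\ge1-\frac{\beta}{\theta\sigma}=1-\frac{\sqrt{2\nu}}{\theta}>0. \]
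The matrix $Z$ maximizes $\log\det$ over a convex set which contains $Z'$. First-order optimality gives $\operatorname{tr}(Z^{-1}(Z'-Z))\le0$, that is, $\sum_i(\lambda_i-1)\le0$. The function $\log\lambda-\lambda+1$ is nonpositive, and is at most $-(1-\lambda)^2/2$ on $(0,1]$. Hence
\[ \log\frac{\det Z'}{\det Z}=\sum_i\log\lambda_i\le\sum_i(\log\lambda_i-\lambda_i+1)\le-\frac12\Big(1-\frac{\sqrt{2\nu}}{\theta}\Big)^2. \]
On the other hand, $V\succeq0$, \eqref{eq_diag} and Hadamard's inequality show that $\beta^{2n}\le\det Z(B,H)\le2^n\beta^{2n}$ on $\K(Y)$. So the total decrease of $\log\det$ is at most $n\log2$, and the bound follows.
\end{proof}

\begin{theorem}\label{thm_step}
Suppose Assumption \ref{ass} holds, $m=n$, $\sigma_{\min}(J(x))\ge\sigma$ and $\sqrt{2\nu}<\theta<1$. Then Algorithm \ref{alg_step} uses at most
\[ n+1+\frac{2n\log2}{(1-\sqrt{2\nu}/\theta)^2} \]
probes, and returns a step with $\|b+J(x)s\|\le\theta\|b\|$ and $\|s\|\le\|b\|/\sigma$.
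\end{theorem}
\begin{proof}
The count follows from Lemma \ref{lem_det}. On leaving the loop, $\K(Y)$ is compact and convex, contains $(J,J\T J)$, and contains no pessimistic model. For $(B,H)\in\K(Y)$, the unconstrained minimizer $s'=-H^{-1}B\T b$ of $M_{B,H}$ satisfies
\[ \sigma^2\|s'\|^2\le (s')\T Hs'=b\T BH^{-1}B\T b\le\|b\|^2, \]
because $H\succeq B\T B$ implies $\|BH^{-1/2}\|\le1$. So $s'$ lies in the ball of radius $\|b\|/\sigma$. The function $M_{B,H}(s)$ is continuous, convex in $s$ and affine in $(B,H)$. By the minimax theorem for compact convex sets \cite{Sion},
\[ \min_{\|s\|\le\|b\|/\sigma}\ \max_{\K(Y)}M_{B,H}(s)=\max_{\K(Y)}\ \min_{\|s\|\le\|b\|/\sigma}M_{B,H}(s)\le\theta^2\|b\|^2. \]
In particular the returned step has $\|b+Js\|^2=M_{J,J\T J}(s)\le\theta^2\|b\|^2$.
\end{proof}

\begin{remark}
The proof uses the evaluations only through \eqref{eq_probe}. It therefore also shows that a square linear system with $\sigma_{\min}\ge\sigma$ can be solved to a relative residual arbitrarily close to $\beta/\sigma$ from $\bigO(n)$ products with unit vectors, each with adversarial error $\beta<\sigma$, and no products with the transpose.
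\end{remark}

\subsection{Global Convergence and Worst-Case Complexity}
We state the outer analysis for any sufficiently accurate steps, so that it can be reused in Section \ref{sec_simple}. From now on, $R\ge\delta$ is an upper bound for $\|r(x_0)\|$.

\begin{lemma}\label{lem_outer}
Suppose Assumption \ref{ass} holds, and every step in Algorithm \ref{alg_outer} satisfies
\begin{equation}\label{eq_inexact}
\|b_k+J(x_k)s_k\|\le\theta\|b_k\|\qquad\text{and}\qquad\|s_k\|\le2\|b_k\|/\sigma.
\end{equation}
Then the algorithm returns a point with $\|r(x)\|\le5\delta/\gamma$ after at most
\begin{equation}\label{eq_K}
K:=\frac{32LR}{\gamma^2\sigma^2}+\frac5\gamma\log\frac R\delta+1
\end{equation}
steps.
\end{lemma}
\begin{proof}
At termination, $\|r(x)\|\le4\delta/\gamma+\delta\le5\delta/\gamma$. Consider an iteration which does not terminate, and write $r_k=r(x_k)$. The Taylor bound and \eqref{eq_inexact} give
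\[ \|r_{k+1}\|\le(1-t_k)\|r_k\|+t_k(\theta\|b_k\|+\delta)+2Lt_k^2\|b_k\|^2/\sigma^2. \]
The last term is at most $t_k\gamma\|b_k\|/4$. Also $\|r_k\|\ge\|b_k\|-\delta$ and $2\delta<\gamma\|b_k\|/2$. Hence
\[ \|r_k\|-\|r_{k+1}\|\ge t_k\gamma\|b_k\|/4. \]
If $t_k<1$, the right-hand side equals $\gamma^2\sigma^2/(32L)$, so this happens at most $32LR/(\gamma^2\sigma^2)$ times. If $t_k=1$, then $\|r_k\|\le5\|b_k\|/4$ gives $\|r_{k+1}\|\le(1-\gamma/5)\|r_k\|$. Since $\|r_k\|>\delta$ before every step, this happens at most $1+(5/\gamma)\log(R/\delta)$ times.
\end{proof}

\begin{theorem}\label{thm_global}
Suppose Assumption \ref{ass} holds, $m=n$ and $\nu<1/2$. Run Algorithm \ref{alg_outer} with $\gamma=(1-\sqrt{2\nu})/2$, and suppose $\sigma_{\min}(J(x))\ge\sigma$ whenever $\|r(x)\|\le\|r(x_0)\|$. Then it returns a point with $\|r(x)\|\le5\delta/\gamma$ after at most $1+5nK/\gamma^2$ evaluations, where $K$ is given by \eqref{eq_K}. For $\nu$ bounded away from $1/2$, this is
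\[ \bigO\Big(n\Big(1+\frac{LR}{\sigma^2}+\log\frac R\delta\Big)\Big). \]
\end{theorem}
\begin{proof}
By induction, Theorem \ref{thm_step} gives \eqref{eq_inexact}, and the proof of Lemma \ref{lem_outer} shows that the next iterate stays in the level set. We have $1-\sqrt{2\nu}/\theta=\gamma/\theta\ge\gamma$ and $\gamma\le1/2$. So an iteration uses at most $3+2n+4n\log2/\gamma^2\le5n/\gamma^2$ evaluations. Now apply Lemma \ref{lem_outer}.
\end{proof}

\begin{remark}
Nonsingularity was used only at the iterates. So for an arbitrary square system satisfying Assumption \ref{ass}, and any $\sigma>\sqrt{2L\delta}$, the same budget produces an iterate with $\|r(x_k)\|\le5\delta/\gamma$ or $\sigma_{\min}(J(x_k))<\sigma$.
\end{remark}

\subsection{Optimality of the Step}
Neither $\sqrt{2\nu}$ nor $1/2$ can be improved in Theorem \ref{thm_step}, even by a method which knows $\rt$ everywhere. The example is a radial version of the extremal function in the Landau--Hadamard inequality.

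\begin{theorem}\label{thm_sharp}
Let $n\ge2$, $L,\delta,\sigma>0$ and $b\neq0$. There are two square problems $r_+$ and $r_-$ which satisfy Assumption \ref{ass} with the same $\rt$, have $r_\pm(0)=\rt(0)=b$ and $\sigma_{\min}(J_\pm(0))\ge\sigma$, and are such that
\[ \max_\pm\|b+J_\pm(0)s\|\ge\min\{\sqrt{2\nu},1\}\,\|b\|\qquad\text{for all }s\in\R^n. \]
If $\nu\ge1/2$, no vector is a descent direction at $0$ for both $\|r_+\|$ and $\|r_-\|$.
\end{theorem}
\begin{proof}
Let $\Psi(x)=(\beta-L\|x\|/2)x$ for $\|x\|\le h$, and $\Psi(x)=\delta x/\|x\|$ otherwise. Since $h=\beta/L$ and $\delta=\beta^2/(2L)$, the map $\Psi$ is $C^1$, with $\|\Psi\|\le\delta$ and $D\Psi(0)=\beta I$. Let $e=x/\|x\|$, let $a$ be a unit vector, and put $\xi=e\T a$. Then
\[ D^2\Psi(x)[a,a]=\begin{cases}-\frac L2\big(2\xi a+(1-\xi^2)e\big),&0<\|x\|<h,\\[2pt] \frac{\delta}{\|x\|^2}\big(-2\xi a+(3\xi^2-1)e\big),&\|x\|>h.\end{cases} \]
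The two brackets have squared norms $1+6\xi^2-3\xi^4\le4$ and $1+2\xi^2-3\xi^4\le4/3$, and $\delta/h^2=L/2$. The norm of a symmetric bilinear map on Euclidean space is attained on the diagonal, so $D\Psi$ is $L$-Lipschitz.

We take $\rt(x)=b+Px$ and $r_\pm(x)=\rt(x)\pm Q\Psi(x)$, for matrices $P$ and $Q$ with $\|Q\|\le1$. Then Assumption \ref{ass} holds and $J_\pm(0)=P\pm\beta Q$.

If $\nu\ge1/2$, choose $P=0$ and $Q=I$. Then $J_\pm(0)=\pm\beta I$ with $\beta\ge\sigma$, and both claims follow.

If $\nu<1/2$, fix a plane $\Pi$ through $0$ and $b$, and let $\mu=\sqrt{\sigma^2-\beta^2}$. On $\Pi$, let $P=\mu I$ and let $Q$ be rotation by a right angle. On $\Pi^\perp$, let $P=\sigma I$ and $Q=0$. Then $J_\pm(0)/\sigma$ is orthogonal. If $s_\Pi$ is the projection of $s$ on $\Pi$, we have
\[ \frac12\sum_\pm\|b+J_\pm(0)s\|^2\ge\|b+\mu s_\Pi\|^2+\beta^2\|s_\Pi\|^2\ge\frac{\beta^2}{\mu^2+\beta^2}\|b\|^2=2\nu\|b\|^2.\qedhere \]
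\end{proof}

\section{A Cheaper Variant and Non-Square Problems}\label{sec_simple}
If we give up the constant $1/2$, the relaxed models can be replaced by a single matrix with Broyden updates. This variant also applies when $m<n$. Its analysis combines the Frobenius norm identity behind bounded deterioration \cite{BDM} with a count of mistakes, as for the perceptron. Recall $d$ from \eqref{eq_d}.

\begin{algorithm}[ht]
\caption{Step computation by Broyden updates, for $m\le n$.}\label{alg_broyden}
\begin{algorithmic}[1]
\Require Point $x$ and vector $b\neq0$.
\State Set $B=[\,q(e_1)\ \cdots\ q(e_n)\,]$.
\Loop
\State Find orthonormal $u_1,\dots,u_d$ and $\lambda\ge0$ with $Bu_1=-\lambda b/\|b\|$ and $Bu_i=0$ for $i\ge2$.
\State Probe along each $u_i$. If $\|q(u_i)-Bu_i\|\le3\beta$ for all $i$, \textbf{return} $s=\|b\|u_1/\lambda$.
\State For one $i$ which fails this test, set $B\gets B+(q(u_i)-Bu_i)u_i\T$.
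\EndLoop
\end{algorithmic}
\end{algorithm}

The vectors $u_i$ exist because $\{u:Bu\in\operatorname{span}(b)\}$ has dimension at least $d$, and $B$ has rank at most one on this subspace.

\begin{lemma}\label{lem_broyden}
Suppose Assumption \ref{ass} holds, $m\le n$, $\sigma_{\min}(J(x))\ge\sigma$ and $\nu\le1/(800d)$. Then Algorithm \ref{alg_broyden} uses at most $n+d(n/3+1)$ probes, and returns a step with $\|b+J(x)s\|\le\|b\|/4$ and $\|s\|\le2\|b\|/\sigma$.
\end{lemma}
\begin{proof}
Write $J=J(x)$, and note that $\sqrt d\,\beta\le\sigma/20$. Initially $\|B-J\|_F^2\le n\beta^2$. An update along $u$ changes $\|B-J\|_F^2$ by
\[ \|q(u)-Ju\|^2-\|(B-J)u\|^2\le\beta^2-(2\beta)^2, \]
so there are at most $n/3$ updates.

At termination, $\|(B-J)u_i\|\le4\beta$ for every $i$. Since $d+m>n$, the span of the $u_i$ contains a unit vector $u$ orthogonal to $\ker J$. Thus
\[ \lambda\ge\|Bu\|\ge\|Ju\|-4\sqrt d\,\beta\ge4\sigma/5, \]
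which bounds $\|s\|$. Finally $Bs=-b$, so $\|b+Js\|\le4\beta\|b\|/\lambda\le\|b\|/4$.
\end{proof}

For a square system, one finite-difference Jacobian and at most $n/3$ rank-one corrections are therefore enough to make the noise tolerance dimension-free.

When $m>n$, full rank does not exclude stationary points with nonzero residual. To compare all shapes on an equal footing, we use the following class.

\begin{definition}[Regular problem]
A problem satisfying Assumption \ref{ass} is \emph{regular} if $\|r(0)\|\le R$ and, for all $x$,
\[ \sigma_{\min}(J(x))\ge\sigma\qquad\text{and}\qquad\|J(x)\T r(x)\|\ge\sigma\|r(x)\|. \]
\end{definition}

For $m\le n$ the second inequality follows from the first.

\begin{theorem}\label{thm_nonsquare_up}
If $\nu\le1/(800d)$, there is a deterministic method which, on every regular problem, reaches a point with $\|r(x)\|\le15\delta$ within $\bigO(nd\,(1+LR/\sigma^2+\log(R/\delta)))$ evaluations.
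\end{theorem}
\begin{proof}
We start from $0$. For $m\le n$, combine Lemmas \ref{lem_outer} and \ref{lem_broyden}.

For $m>n$, ordinary finite differences suffice. At $x$, let $b=\rt(x)$ and $B=[\,q(e_1)\ \cdots\ q(e_n)\,]$, so that $\|B-J(x)\|\le\sqrt n\beta\le\sigma/20$. Move to $x+s$, where $s$ minimizes $\|b+Bs\|$ over
\[ \|s\|\le\Delta:=\min\{\sigma/(40L),\ (\|b\|+\delta)/\sigma\}. \]
On this ball, $b+Bs$ differs from $r(x+s)$ by at most $\delta+\sigma\Delta/16$. The gradient of $\|r\|$ has norm at least $\sigma$ wherever $r\neq0$. Following steepest descent at unit speed, we find a point within $\Delta$ of $x$ with residual norm at most $\max\{\|r(x)\|-\sigma\Delta,0\}$. Hence
\[ \|r(x+s)\|\le\max\{\|r(x)\|-\sigma\Delta,0\}+2\delta+\sigma\Delta/8. \]
Suppose $\|r(x)\|>15\delta$. If $\sigma\Delta\ge\|r(x)\|$, the right-hand side is at most $2\delta+(\|r(x)\|+2\delta)/8\le\|r(x)\|/2$. Otherwise $\Delta=\sigma/(40L)$, and the residual norm falls by at least $7\sigma^2/(320L)-2\delta\ge\sigma^2/(60L)$. Each iteration costs $2n+1$ evaluations.
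\end{proof}

\section{Lower Bounds}\label{sec_lower}
Fix $A\ge1$. A method \emph{succeeds} when it evaluates $\rt$ at a point with $\|r(x)\|\le A\delta$. It may know $L,\sigma,\delta,R$, choose its points adaptively anywhere in $\R^n$, and perform unlimited computation. Let $N_{\rm det}$ be the least number of evaluations with which a deterministic method succeeds on every regular problem and every admissible $\rt$. Define $N_{\rm rand}$ in the same way for randomized methods, with success probability at least $2/3$. In the theorems below, $c$ and $C$ are positive constants depending only on $A$.

We use two facts repeatedly. Firstly, if $v$ is uniform on the unit sphere of $\R^d$, then for fixed $x$ and $w>0$ we have \cite{Ball}
\begin{equation}\label{eq_cap}
\mathbb P(v\T x>w\|x\|)\le e^{-dw^2/2}.
\end{equation}
Secondly, suppose $r$ is regular with parameters $(L_0,\sigma_0,\delta_0)$, where $L_0\delta_0/\sigma_0^2\le\nu$. Put $a=\delta/\delta_0$ and $\ell=a\sigma_0/\sigma$. Then $x\mapsto a\,r(x/\ell)$, with $\rt$ rescaled likewise, is regular with parameters $(L,\sigma,\delta)$, provided $R\ge a\|r(0)\|$. So we may build our examples at any convenient scale.

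\subsection{Non-Square Problems}
\begin{theorem}\label{thm_nonsquare_low}
If $\nu\le c$ and $R\ge C\sigma^2/L$, then $N_{\rm det}\ge c\,e^{cd\nu}$ and $N_{\rm rand}\ge c\,e^{cd\nu^2}$.
\end{theorem}

For $m>n$ the examples come from the next lemma. The simplest case to keep in mind is $\tau(x)=v\T x$, for which $r$ is affine and $J$ has orthonormal columns.

\begin{lemma}\label{lem_graph}
Let $\|v\|=1$, and let $\tau:\R^n\to\R$ be $C^1$ with
\begin{equation}\label{eq_E}
|E(x)|\le\tfrac14\|x-v\|,\qquad\text{where }E(x):=1-\tau(x)+\nabla\tau(x)\T(x-v).
\end{equation}
Then $r(x)=(x-\tau(x)v,\ \tau(x)-1)\in\R^{n+1}$ satisfies $\sigma_{\min}(J)\ge1/3$ and $\|J\T r\|\ge\|r\|/3$ everywhere.
\end{lemma}
\begin{proof}
With $p=(-v,1)$, we have $r(x)=(x-v,0)+(\tau(x)-1)p$ and $J(x)u=(u,0)+(\nabla\tau(x)\T u)p$. For any $u$ and any scalar $a$,
\[ \|(u,0)+ap\|^2=\|u-av\|^2+a^2\ge\|u\|^2/2. \]
Hence $\sigma_{\min}(J)\ge1/\sqrt2$ and $\|x-v\|\le\sqrt2\|r(x)\|$. Moreover $J(x)(x-v)=r(x)+E(x)p$, so
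\[ \sqrt2\,\|r\|\,\|J\T r\|\ge r\T J(x-v)\ge\|r\|^2-\sqrt2\,|E|\,\|r\|\ge\|r\|^2/2.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_nonsquare_low}]
Every example below is regular with $\sigma_0=1/25$, $\|r(0)\|\le2$ and an absolute Lipschitz constant $L_0$. We take $\delta_0=\nu\sigma_0^2/L_0$, and choose $c$ so that $\delta_0$ is small, with $(A+1)\delta_0<1$. In each case there is a decoy $r_0$ with $\|r_0\|\ge1$ everywhere, so the method cannot succeed at a point where $\|r-r_0\|\le\delta_0$.

For $m>n$, we may assume $m=n+1$ by appending zero residuals, and the decoy is $r_0(x)=(x,-1)$. For $m\le n$, we construct a single residual in the first $d$ variables, and use the other $m-1$ variables as the remaining residuals, both for $r$ and for $r_0$. It is then enough that this single residual has gradient of norm at least $1/25$, and we suppress the other variables from the notation.

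\emph{Deterministic methods.} For $m\le n$, take the decoy residual to be the constant $1$. Let $w=\sqrt{\delta_0/3}\le1/10$. Run the method on $r_0$ for $N$ evaluations, where $1\le N<\frac12e^{dw^2/4}$, and let $X\subset\R^d$ consist of these points and $0$. By \eqref{eq_cap} and a union bound, there is a unit vector $v$ with $|v\T(x-x')|\le w\|x-x'\|$ for all $x,x'\in X$. Extend $x\mapsto v\T x$ from $X$ to a bounded $w$-Lipschitz function $\psi_0$ on $\R^d$, and put
\[ \psi(x)=\sup_z\inf_y\big\{\psi_0(y)+\tfrac14\|y-z\|^2-\tfrac12\|z-x\|^2\big\}. \]
Both convolutions preserve the Lipschitz constant $w$, and $|\psi-\psi_0|\le w^2$. By the theorem of Lasry and Lions \cite{LL}, $\psi$ is $C^1$ and its gradient is Lipschitz with an absolute constant. Since $|\psi(v)|\le w+w^2\le0.11$, the function
\begin{equation}\label{eq_tau_det}
\tau(x)=\frac{v\T x-\psi(x)}{1-\psi(v)}
\end{equation}
satisfies $4/5\le\|\nabla\tau\|\le5/4$ and $|E(x)|\le2w\|x-v\|/0.89$, so \eqref{eq_E} holds. Also $|\tau|\le2w^2$ on $X$.

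Use Lemma \ref{lem_graph} if $m>n$, and the residual $1-\tau$ if $m\le n$. Then $\|r-r_0\|\le3w^2=\delta_0$ at all $N$ points. Set $\rt=r_0$ at these points and $\rt=r$ elsewhere. The method repeats its run on $r_0$, and fails.

\emph{Randomized methods.} For every unit vector $v\in\R^d$, we construct a problem which is within $\delta_0$ of a decoy independent of $v$ on the cone $\mathcal C_v=\{x:|v\T x|\le w\|x\|\}$, where $w$ is a fixed multiple of $\delta_0$. We set $\rt=r_0$ on $\mathcal C_v$ and $\rt=r$ elsewhere, and draw $v$ uniformly. The $N$ points which the method would choose on $r_0$ are independent of $v$. By \eqref{eq_cap}, they all lie in $\mathcal C_v$ except with probability $2Ne^{-dw^2/2}$, and in that case the real run is identical and fails. Hence $N_{\rm rand}\ge\frac13e^{dw^2/2}$.

For $m>n$, let $\chi:\R^n\to[0,1]$ be a smooth radial function which equals $1$ for $\|x\|\le9$, vanishes beyond an absolute radius $R_0$, and satisfies $\|x\|\|\nabla\chi(x)\|\le1/8$. A slowly varying function of $\log\|x\|$ has these properties. Put
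\begin{equation}\label{eq_tau_rand}
\tau(x)=\chi(x)\,v\T x.
\end{equation}
Then $E(x)=(1-\chi(x))+(v\T x)\nabla\chi(x)\T(x-v)$, and each of the two terms is at most $\|x-v\|/8$ in modulus. So Lemma \ref{lem_graph} applies. As $|\tau|\le R_0w$ on $\mathcal C_v$, we may take $w=\delta_0/(2R_0)$.

For $m\le n$, let $\kappa$ be a smooth convex function with $\kappa(\xi)=0$ for $\xi\le1/4$ and $\kappa(\xi)=\xi-3/8$ for $\xi\ge1/2$. With $\rho=\sqrt{1+\|x\|^2}$ and $\xi=v\T x/\rho$, we use the residual
\[ \varphi(x)=\rho-\xi-2\rho\,\kappa(\xi) \]
and the decoy residual $\rho$. They differ by at most $w=\delta_0\le1/4$ on $\mathcal C_v$. The Hessian of $\varphi$ is bounded by an absolute constant, since $\|\nabla^2\rho\|$ and $\|\nabla\xi\|$ are $\bigO(1/\rho)$ and $\|\nabla^2\xi\|=\bigO(1/\rho^2)$.

It remains to bound the gradient below. Write $x/\rho=\xi v+y$ with $y\perp v$, so that $\rho^{-2}+\xi^2+\|y\|^2=1$. Then
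\[ \nabla\varphi=Dv+\big(1+\xi/\rho+2(\xi\kappa'-\kappa)\big)y,\qquad D=\xi-\frac{1-\xi^2}{\rho}-2\big((1-\xi^2)\kappa'+\xi\kappa\big). \]
The coefficient of $y$ is at least $1/2$, because $|\xi|/\rho\le1/2$ and $\xi\kappa'\ge\kappa$. So $\|\nabla\varphi\|\ge1/20$ if $\|y\|\ge1/10$. If $\xi\ge1/2$, then $D\le7\xi/4-2\le-1/4$. In the remaining case $1/\rho\ge\sqrt{1-\xi^2}-1/10$ and $\xi<1/2$, so
\[ D\le\xi-(1-\xi^2)^{3/2}+1/10\le-1/25.\qedhere \]
\end{proof}

Together with Theorem \ref{thm_nonsquare_up}, this shows that for large $d$ the noise which deterministic methods can tolerate at polynomial cost is of order $1/d$, up to a logarithmic factor.

\subsection{Jacobian Estimates and Objective Values}
For square systems, Theorem \ref{thm_global} cannot be obtained by estimating the Jacobian, nor by a general-purpose solver which sees only the objective.

\begin{theorem}\label{thm_other}
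Let $m=n$.
\begin{enumerate}
\item[(a)] Suppose $\nu\le c$ and $R\ge C\sigma^2/L$. To find $B$ with $\|B-J(0)\|\le\sigma$ on every regular problem, a deterministic method needs at least $c\,e^{cn\nu}$ evaluations, and a randomized method at least $c\,e^{cn\nu^2}$.
\item[(b)] Suppose $R\ge3A\delta$, and evaluations return only a number within $\delta$ of $\|r(x)\|$. Then for every $\nu>0$, a randomized method needs at least $c\,e^{cn}$ evaluations to succeed on every regular problem.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Repeat the previous proof in dimension $n$, with decoy $r_0(x)=x+e_1$ and the two problems $r_\pm=r_0\pm\frac12\tau v$, where $\tau$ is given by \eqref{eq_tau_det} or \eqref{eq_tau_rand}. In both cases $\|\nabla\tau\|\le5/4$, so both problems are regular. Their Jacobians at $0$ differ in norm by $\|\nabla\tau(0)\|\ge4/5>2\sigma_0$. A method which has seen only values of $r_0$ is therefore wrong for at least one sign. In the randomized case, the success probability averaged over $v$ and the sign is at most $\frac12+2Ne^{-nw^2/2}$.

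(b) Let $r(x)=\sigma x-av$ with $a=3A\delta$, and take the decoy value $\sqrt{\sigma^2\|x\|^2+a^2}$. On $\mathcal C_v$ this differs from $\|r(x)\|$ by at most $2aw$, which equals $\delta$ for $w=1/(6A)$. In particular $\|r\|\ge a-\delta>A\delta$ on $\mathcal C_v$. The argument for randomized methods now applies.
\end{proof}

\subsection{Square Problems with Large Noise}
Theorem \ref{thm_sharp} concerns a single point. It leaves open whether a method could tolerate any $\nu$ by exploiting nonsingularity on all of $\R^n$. We now rule this out.

\begin{theorem}\label{thm_large}
If $m=n$, $\nu\ge C$ and $R\ge C\delta$, then $N_{\rm rand}\ge c\,e^{cn}$. This holds even for problems with $\|J(x)\|\le C\sigma$ everywhere.
\end{theorem}

The idea is that noise can disguise a well-conditioned system as an arbitrary fixed-point problem. The hardness of such problems is known for Lipschitz maps \cite{HPV,Rub}. We also need bounded second derivatives, so we prove the following version in Appendix \ref{app}.

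\begin{lemma}\label{lem_brouwer}
There are absolute constants $c_0\in(0,1]$ and $C_0$ with the following property. For $k\ge C_0$ and $N\le e^{c_0k}$, there is a random $C^2$ map $G:\R^k\to\R^k$, bounded by $C_0$ together with its first two derivatives, such that for any method which evaluates $G$ at $N$ points, the probability that one of them satisfies $\|x-G(x)\|<c_0$ is at most $1/4$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm_large}]
Let $\varepsilon\in(0,1)$ be a constant to be fixed below, and let $k=\lfloor\varepsilon^4n/64\rfloor$. By reducing $c$, we may assume that $n$ is large. Take $G$ from Lemma \ref{lem_brouwer}, and write $x=(y,z)\in\R^k\times\R^{n-k}$.

Using radial cutoffs, choose smooth functions $S:\R^k\to\R^k$ and $\chi:\R^{n-k}\to[0,1]$, bounded by absolute constants together with their first two derivatives. We require $S(y)=y$ for $\|y\|\le C_0+1$, $\chi(z)=1$ for $\|z\|\le1$, and $\chi(z)=0$ for $\|z\|\ge2$. Let $U\in\R^{(n-k)\times k}$ have uniformly random orthonormal columns, independently of $G$. Define
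\begin{align*}
r(y,z)&=\big(y-\chi(z')\,G(U\T z'/\varepsilon),\ z'\big),\qquad\text{where }z'=z+\varepsilon US(y),\\
r_0(y,z)&=\big(y-\chi(z)\,G(S(y)),\ z\big).
\end{align*}
The map $r$ is a composition of two shears, whose Jacobians are block triangular with identity diagonal blocks. Hence $\|J\|$, $\|J^{-1}\|$ and the Lipschitz constant of $J$ are bounded in terms of $\varepsilon$ alone. Also $\|r(0)\|\le C_0$.

Let $\mathcal C=\{(y,z):\|U\T z\|\le\varepsilon^2\|z\|\}$. We have $\|z'-z\|=\bigO(\varepsilon)$ and $U\T z'/\varepsilon=S(y)+U\T z/\varepsilon$. At points of $\mathcal C$ where $\chi(z)\neq0$, the last term has norm at most $2\varepsilon$. So $\|r-r_0\|\le\delta_0:=C_1\varepsilon$ on $\mathcal C$, for an absolute constant $C_1$. Set $\rt=r_0$ on $\mathcal C$ and $\rt=r$ elsewhere, and fix $\varepsilon$ so that $(A+1)\delta_0<c_0$. The noise level of this problem depends only on $A$, so it can be rescaled as required.

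Now run a method on $r_0$ for $N$ evaluations. Each of them needs one value of $G$, at $S(y)$. If $\|r_0(y,z)\|<c_0$, then $\chi(z)=1$ and $\|y\|\le C_0+1$, so $S(y)=y$ and $\|y-G(y)\|<c_0$. By Lemma \ref{lem_brouwer}, such a point is found with probability at most $1/4$.

This run is independent of $U$. The unit sphere of $\R^k$ has a $\frac12$-net with at most $5^k$ elements. Applying \eqref{eq_cap} to their images under $U$, each point of the run lies outside $\mathcal C$ with probability at most
\[ 5^ke^{-(n-k)\varepsilon^4/8}\le e^{-\varepsilon^4n/32}. \]
If all points lie in $\mathcal C$ and have $\|r_0\|\ge c_0$, then the run on $\rt$ is the same, and all its points have $\|r\|\ge c_0-\delta_0>A\delta_0$. So the success probability is at most $\frac14+Ne^{-\varepsilon^4n/32}$, which is less than $2/3$ for $N\le c\,e^{cn}$.
\end{proof}

\section{Concluding Remarks}\label{sec_conc}
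Under bounded noise, the value of the residual vector depends on the shape of the problem. For square systems, Gauss-Newton steps can be computed as accurately as the data allow, with the same order of evaluations as one finite-difference Jacobian. For small fixed $\nu$, this is an exponential advantage over methods which see only the objective. With one additional equation, the worst-case cost becomes exponential again.

The constant $1/2$ is optimal for computing a step at a given point. For problems which are regular on all of $\R^n$, we have shown only that the change from linear to exponential cost lies between $1/2$ and a larger constant, and its exact location is open. Our methods also need bounds on $L$, $\delta$ and $\sigma$, and we have not tested them numerically. Algorithm \ref{alg_broyden} would be the natural one to try within an existing solver.

\appendix
\section{Proof of Lemma \ref{lem_brouwer}}\label{app}
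We modify the identity map in a tube around a long random curve, so that its zero is moved to the far end. All constants in this appendix are absolute.

\paragraph{The curve.} Fix a unit vector $e_0\in\R^k$ and let $T=N+4$. Let $v_5,\dots,v_{T+2}$ be independent uniform unit vectors orthogonal to $e_0$. Let $\mathcal E$ be the event that $|v_i\T v_j|\le\omega$ for all $i\ne j$, where $\omega\le1/16$ is a small constant. Outside $\mathcal E$, set $G=0$.

Let $p$ be a smooth even function which is positive on $(-2,2)$ and zero elsewhere, with $p'<0$ on $(0,2)$. Let $g$ be smooth and nondecreasing, with $g(t)=t$ for $t\le4$ and $g$ constant for $t\ge5$. Define
\[ \Gamma(t)=g(t)e_0+\sum_{j\ge5}p(t-j)v_j,\qquad t<T+1. \]
Then $\Gamma(t)=te_0$ for $t\le3$. At most four terms of the sum are nonzero, so $\Gamma$ is bounded for $t\ge-2$ and its first four derivatives are bounded. We claim that on $\mathcal E$
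\begin{equation}\label{eq_sep}
\|\Gamma(t)-\Gamma(t')\|\ge c_1\min\{|t-t'|,1\}.
\end{equation}
The difference involves at most eight of the $v_j$, whose Gram matrix is at least $I/2$. So it suffices to treat the curve built from an infinite orthonormal sequence.

Let $t<t'$. If $t'<4$, the $e_0$-coordinates differ by $t'-t$. If $t'\ge4$, take $j=\lfloor t'\rfloor+1$. The $v_j$-coordinate is at least $p(1)$ at $t'$, has positive derivative there, is strictly smaller at $t$, and is zero at $t$ if $t'-t\ge4$. Thus the curve is an injective immersion, and \eqref{eq_sep} holds for $t'-t\ge4$. For $t'-t\le4$ it follows by compactness, because the curve is straight for $t\le3$ and its distances are invariant under $t\mapsto t+1$ for $t\ge7$.

\paragraph{The tube.} Let $\varrho<1$ be a small constant, and let $\mathcal T$ be the open set of points at distance less than $\varrho$ from $\Gamma((-\infty,T])$. For $x\in\mathcal T$, \eqref{eq_sep} confines all $t$ with $\|x-\Gamma(t)\|<\varrho$ to an interval of length $2\varrho/c_1$. On this interval, $\frac12\|x-\Gamma(t)\|^2$ has second derivative
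\[ \|\Gamma'\|^2-(x-\Gamma)\T\Gamma''\ge c_1^2/2. \]
So there is a unique nearest parameter $t(x)$. By the implicit function theorem it is smooth, with $\nabla t=\Gamma'/(\|\Gamma'\|^2-(x-\Gamma)\T\Gamma'')$, and this formula bounds its first two derivatives.

Put $t=t(x)$, $y=x-\Gamma(t)$ and $u=\Gamma'(t)/\|\Gamma'(t)\|$. Then $y\perp u$ and $u\T e_0\ge0$. The reflection
\[ Q=I-\frac{(u+e_0)(u+e_0)\T}{1+u\T e_0} \]
maps $u$ to $-e_0$, so $Qy\perp e_0$ and $\|Qy\|=\|y\|$. If $t\le3$, then $Qy=y$.

\paragraph{The map.} Choose smooth functions with bounded first and second derivatives as follows:
\begin{itemize}
\item $\alpha_1$ takes values in $[0,1]$, equals $1$ on $[0,\varrho/3]$ and vanishes on $[\varrho/2,\infty)$;
\item $\alpha_2$ takes values in $[0,1]$, equals $1$ on $[-1,T-1]$ and vanishes outside $[-2,T]$;
\item $\zeta$ equals $-1$ on $[0,\varrho/6]$ and $1$ on $[\varrho/3,\infty)$.
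\end{itemize}
With $\alpha=\alpha_1(\|y\|)\alpha_2(t)$, define
\[ F(x)=(1-\alpha)x+\alpha\big(Qy+\zeta(\|y\|)e_0\big)\quad\text{on }\mathcal T,\qquad F(x)=x\quad\text{elsewhere}, \]
and let $G(x)=x-F(x)$. Then $G$ is supported in a compact subset of $\mathcal T$, and is bounded together with its first two derivatives.

We claim that $\|F(x)\|\ge\varrho/6$ unless $x\in\mathcal T$ and $t(x)>T-1$. There are three cases.
\begin{itemize}
\item If $x\notin\mathcal T$, then $\|F(x)\|=\|x\|\ge\varrho$, since $\Gamma(0)=0$.
\item If $t\le3$, the component of $F(x)$ orthogonal to $e_0$ is $y$. If $\|y\|<\varrho/6$, then $e_0\T F(x)=(1-\alpha)t-\alpha\le-1$, because $\alpha<1$ only when $t<-1$.
\item If $3<t\le T-1$ and $\|y\|\le\varrho/3$, then $\|F(x)\|^2=\|y\|^2+\zeta(\|y\|)^2\ge(\varrho/6)^2$. If instead $\|y\|>\varrho/3$, then $\zeta=1$ and $e_0\T x\ge3-\varrho$, so $e_0\T F(x)\ge1$.
\end{itemize}

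\paragraph{Counting evaluations.} Suppose $\|x-\Gamma(t)\|<\varrho$ for some $t\ge4$, and let $j=\lfloor t\rfloor+1$. Then $\|x\|$ is bounded, and for small $\omega$ and $\varrho$,
\[ v_j\T x\ge p(1)-3\omega p(0)-\varrho\ge p(1)/2. \]
So $v_j\T x>c_2\|x\|$ for a constant $c_2>0$. When this last inequality holds, we say that $x$ \emph{hits} $v_j$.

It follows that if $4\le i\le T-1$ and $x$ hits no $v_j$ with $j>i$, then $x$ can be within $\varrho$ of $\Gamma(t)$ only for $t<i$. In that case $G(x)=G_i(x)$, where $G_i$ is defined by the formulas above from the part of the curve with $t<i$, and is zero wherever they do not apply. The map $G_i$ depends only on the $v_j$ with $j\le i+1$.

Fix the method's random choices, and answer its $l$-th evaluation using $G_{l+3}$. Its $l$-th point then depends only on the $v_j$ with $j\le l+3$. By \eqref{eq_cap}, it hits some $v_j$ with $j>l+3$ with probability at most $Te^{-(k-1)c_2^2/2}$. If $\mathcal E$ holds and no such hit occurs for $l=1,\dots,N$, then every answer is a true value of $G$, and no point has $t(x)>T-1$. So the probability of finding a point with $\|x-G(x)\|<\varrho/6$ is at most
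\[ T^2e^{-(k-1)\omega^2/2}+NTe^{-(k-1)c_2^2/2}. \]
This is at most $1/4$ when $N\le e^{c_0k}$, the constant $c_0\le\varrho/6$ is small enough, and $k$ is large enough. \qed

\end{document}
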